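# Exact Minimum-Energy Formation of Non-Splitting Platoons: A Single Lane with Power-Law Drag

Claude

*Autonomous unpublished manuscript*

**Abstract.** Closing a gap on the highway costs energy before it saves any, and a fleet can merge in exponentially many orders. In this article, we solve this trade-off exactly for a fixed set of $N$ heterogeneous vehicles that travel in one lane to a common exit, with individual deadlines or convex arrival costs. We assume that drag is a power of speed and is reduced only at the minimum following distance, that speeds can be chosen freely, and that platoons do not split. Every group of consecutive vehicles is then equivalent to one virtual vehicle, and globally optimal trajectories follow from $O(N^3)$ scalar convex problems. When all vehicles share one deadline and one drafting saving, we also prove that splitting never helps and that the optimum is constraint-driven, with a single deadline constraint on the virtual vehicle. In that case, if its speeds lie strictly within the speed limits, the solution is asymptotically optimal for second-order vehicles with acceleration and safety constraints as distances and the deadline are scaled up.

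## I. Introduction

Multi-agent systems that operate for long periods must be economical with energy. Constraint-driven control meets this need by letting each agent take the cheapest action that its task and safety constraints allow [1]. Such controllers are simple and interpretable, but their distance from optimality is rarely known, because the underlying optimal control problem is nonconvex.

In this article, we solve that problem for a model of highway platoon formation. Beaver and Malikopoulos [2] asked when vehicles should form a platoon and how they should do so. They regarded trajectory planning through a wake as too expensive, and their vehicles do not know each other's exit times. They therefore required that no vehicle's drag ever increase, and they gave a sufficient condition for platoons to emerge. Their analysis leaves open what the best behavior is, even with full information.

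Several other approaches to this question have been studied. Liang et al. [3] optimized the meeting of two vehicles and coordinated larger groups pair by pair. Koller et al. [4] applied a hybrid maximum principle to a growing platoon. Van de Hoef et al. [5] combined pairwise plans heuristically, showed that the best combination is NP-hard to find, and then optimized speeds for fixed merge locations. Platoon routing is also NP-hard [6]. Exact polynomial algorithms are known for some discrete problems, including cases of departure scheduling on a common path [7] and of sequencing within a platoon [8]. We know of no earlier exact solution that selects the platoons, merging order, merge locations, and continuous speeds for arbitrary $N$.

Our approach makes all of these choices at once. For a fixed fleet in one lane with power-law drag, unrestricted speeds, and no splitting, we characterize every optimal plan and compute one from $O(N^3)$ scalar convex problems. With a common deadline and drafting saving, this plan is also optimal among plans that split. The optimum conserves the *summed* drag cost of each group, but it violates the per-vehicle constraint of [2] whenever a platoon forms before the exit.

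Our main tool replaces two merging groups by one virtual vehicle. This is an analogue of the equivalent point of Melzak [9] and Gilbert [10], which solves a Steiner problem once the tree is given. The closest variational result is due to Goldman [11]. He used a scaling recursion to find the optimal tree between a uniform distribution and a point, for a quadratic cost plus a charge per branch. Two new facts let us optimize over all trees for arbitrary initial positions. First, our equivalent points lie on a line, so they can be ranked. Second, the best-ranked tree can always be driven safely.

The rest of the article has four parts. We formulate the problem in Section II and solve it in Section III. In Section IV, we transfer the solution to the second-order vehicles of [2]. We conclude in Section V.

## II. Problem Formulation

We consider vehicles $\mathcal N=\{0,\dots,N-1\}$ in one lane, indexed from front to back. Let $p_i(t)$ be the position of vehicle $i$, and let $\delta$ be the minimum following distance. In the shifted coordinates $x_i=p_i+i\delta$, rear-end safety reads

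$$x_i(t)\le x_{i-1}(t),\qquad i\ge1. \tag{1}$$

The initial positions satisfy $S>x_0^0>\dots>x_{N-1}^0$. Vehicle $i$ finishes when $x_i=S$, which is its place in a single platoon whose leader is at the exit $S$.

**Definition 1.** A *plan* is a family of nondecreasing, absolutely continuous paths $x_i:[0,\infty)\to(-\infty,S]$ that start at $x_i^0$, satisfy (1), and first reach $S$ at finite times $T_i$. For $i\ge1$, *link* $i$ is *closed* at time $t$ if $x_i(t)=x_{i-1}(t)$. We write $\chi_i(t)=1$ in that case and $\chi_i(t)=0$ otherwise, and we set $\chi_0=0$. A *platoon* is a maximal set of vehicles joined by closed links.

Each vehicle has an arrival cost $\Phi_i:(0,\infty)\to[0,\infty]$. We require $\Phi_i$ to be convex, lower semicontinuous, and finite near $0$, with $\Phi_i(T)\to\infty$ as $T\to\infty$. A hard deadline $d_i$ corresponds to $\Phi_i=0$ on $(0,d_i]$ and $\Phi_i=\infty$ afterward. A value of time corresponds to a linear $\Phi_i$.

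We impose the following assumptions.

**Assumption 1.** The running cost of the fleet is

$$P(t)=\sum_{i\in\mathcal N}\big(c_i-b_i\chi_i(t)\big)\,\dot x_i(t)^\alpha, \tag{2}$$

where $c_i>0$, $\alpha>1$, and

$$0<b_i<\min\{c_{i-1},c_i\},\qquad i\ge1. \tag{3}$$

For a drag force quadratic in speed, $\alpha=3$ gives aerodynamic power and $\alpha=4$ gives the squared-drag objective of [2]. In either case, we call $\int P\,dt$ the *energy*. As in [2], only adjacent vehicles interact. Granting the saving $b_i$ only inside a platoon is a standard planning model [5], and we allow an extended wake in Section IV.

**Assumption 2.** Speeds may take any nonnegative value and may change instantaneously.

If speed limits are added, our optimal value remains a lower bound, and our plan remains optimal whenever it respects them. We treat bounded acceleration in Section IV.

**Assumption 3.** No vehicle enters or leaves before $S$, and the problem data are known to the planner.

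**Assumption 4.** Plans are *non-splitting*: a link that closes stays closed.

Assumption 3 describes a stretch of road between ramps. Assumption 4 reflects the practice of handing a formed platoon to a maintenance controller. Theorem 2 gives conditions under which it can be dropped.

**Problem 1.** Over all non-splitting plans, minimize

$$J=\int_0^\infty P(t)\,dt+\sum_{i\in\mathcal N}\Phi_i(T_i). \tag{4}$$

## III. Optimal Control with Virtual Vehicles

Write $y_+=\max\{y,0\}$. For $s>0$, let $\varphi(s,y)=y_+^\alpha/s^{\alpha-1}$, and set $\varphi(0,0)=0$. Since $\varphi(s,y)=s\,(y/s)_+^\alpha$, Jensen's inequality gives

$$\int_t^{t+s}\dot x_i(u)^\alpha\,du\ge\varphi\big(s,x_i(t+s)-x_i(t)\big), \tag{5}$$

$$\varphi(s,y)+\varphi(s',y')\ge\varphi(s+s',y+y'). \tag{6}$$

Equality in (5) requires constant speed. If $s,s'>0$ and $y+y'>0$, equality in (6) requires $y/s=y'/s'$.

A *block* is a nonempty set $B$ of consecutive vehicles. Its drag coefficient as a single platoon is

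$$\kappa_B=\sum_{i\in B}c_i-\sum_{i\in B\setminus\{\min B\}}b_i .$$

A *cut* $(L,R)$ divides $B$ into a leading block $L$ and a rear block $R$. By (3), $\kappa_L\ge c_{\max L}$ and $\kappa_R\ge c_{\min R}$, so both exceed $b_{\min R}$. Hence

$$\kappa_B=\kappa_L+\kappa_R-b_{\min R},\qquad \max\{\kappa_L,\kappa_R\}<\kappa_B<\kappa_L+\kappa_R. \tag{7}$$

We first assign each block a starting point from which it may be regarded as one vehicle.

**Definition 2.** The *virtual position* of a single vehicle is $w_{\{i\}}=x_i^0$. For a cut $(L,R)$ of a larger block $B$, let

$$m_{L,R}(z)=z-\left(\frac{\kappa_L(z-w_L)_+^\alpha+\kappa_R(z-w_R)_+^\alpha}{\kappa_B}\right)^{1/\alpha}. \tag{8}$$

The virtual position of $B$ is

$$w_B=\max_{(L,R)}\ \max_{z\le S}\ m_{L,R}(z). \tag{9}$$

**Lemma 1.** Every block satisfies $x^0_{\max B}\le w_B\le x^0_{\min B}$. For every cut $(L,R)$ of $B$, the following hold.

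(a) The function $m_{L,R}$ has a unique maximizer on $(-\infty,S]$. The maximizer exceeds $w_L$, and the maximum value lies in $(w_R,w_L)$.

(b) If $0<\tau'\le\tau$ and $z'\le z\le S$, with $z=z'$ when $\tau=\tau'$, then

$$\kappa_L\varphi(\tau',z'-w_L)+\kappa_R\varphi(\tau',z'-w_R)+\kappa_B\varphi(\tau-\tau',z-z')\ \ge\ \kappa_B\varphi(\tau,z-w_B). \tag{10}$$

*Proof.* We use induction on $|B|$, which gives $w_R<w_L<S$. Write $m=m_{L,R}$.

On $(-\infty,w_L]$, the slope of $m$ is at least $1-(\kappa_R/\kappa_B)^{1/\alpha}$, which is positive by (7). Since $\alpha>1$, this number is also the right derivative at $w_L$. On $[w_L,S]$, the subtracted term in (8) is a strictly convex norm evaluated along a line that misses the origin. Thus $m$ is strictly concave there, and it has a unique maximizer in $(w_L,S]$.

By (7), $m(w_L)\in(w_R,w_L)$. For $z>w_L$, the subtracted term exceeds $z-w_L$, because $\kappa_L+\kappa_R>\kappa_B$. Hence $m(z)<w_L$. This proves (a) and the bounds on $w_B$.

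The first two terms of (10) sum to $\kappa_B\varphi(\tau',z'-m(z'))$. By (6), the left side is therefore at least $\kappa_B\varphi(\tau,z-m(z'))$. Since $m(z')\le w_B$, part (b) follows. ∎

Choosing a maximizing cut in (9), and then doing the same in both parts, produces a binary tree of blocks. We call it an *optimal tree* of $B$. For an internal node $X$ with children $(L,R)$, the maximizer $z_X$ of $m_{L,R}$ is its *merge position*. For a leaf, we set $z_{\{i\}}=x_i^0$. Every internal node satisfies

$$\kappa_X(z_X-w_X)^\alpha=\kappa_L(z_X-w_L)^\alpha+\kappa_R(z_X-w_R)^\alpha. \tag{11}$$

The recursion (9) never checks that a block has assembled before it joins another one. It could therefore describe an impossible maneuver. The next lemma, which is the key step, shows that this never happens.

**Lemma 2 (Ordered Merges).** If an internal node $X$ of an optimal tree has parent $Y$, then $z_X\le z_Y$.

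*Proof.* Suppose that $z_X>z_Y$. The two children of $X$ and the sibling of $X$ are three consecutive blocks. Call the middle one $B$, the other child $A$, and the sibling $C$. Thus $X=A\cup B$ and $Y=X\cup C$, where $A$ may be at either end. Let $X'=B\cup C$. By Lemma 1, $w_B$ lies strictly between $w_X$ and $w_C$.

*Step 1: two paths cross.* For $K\in\{X,C,Y\}$, let $\ell_K$ be the affine function of time with $\ell_K(0)=w_K$ and $\ell_K(1)=z_Y$. Define $\tau_1,\tau>1$ by $\ell_X(\tau_1)=\ell_Y(\tau)=z_X$. For $K\in\{A,B\}$, let $\ell_K$ be affine with $\ell_K(0)=w_K$ and $\ell_K(\tau_1)=z_X$. All five slopes $v_K$ are positive by Lemma 1, and (11) gives

$$\kappa_Xv_X^\alpha=\kappa_Av_A^\alpha+\kappa_Bv_B^\alpha,\qquad \kappa_Yv_Y^\alpha=\kappa_Xv_X^\alpha+\kappa_Cv_C^\alpha. \tag{12}$$

The difference $\ell_B-\ell_X$ has the sign of $w_B-w_X$ on $[0,\tau_1)$. Since $\ell_C(1)=\ell_X(1)$, the difference $\ell_B-\ell_C$ has that sign at time $1$. At time $0$ it equals $w_B-w_C$, which has the opposite sign. Hence $\ell_B(\sigma)=\ell_C(\sigma)=:z_0$ for some $\sigma\in(0,1)$.

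*Step 2: merging at the crossing is cheaper.* The same link joins $C$ to $B$ and to $X$. By (7),

$$\bar\kappa:=\kappa_{X'}-\kappa_B=\kappa_Y-\kappa_X\in(0,\kappa_C). \tag{13}$$

Regard $A$, $B$, and $C$ as single vehicles that follow their lines until time $\sigma$. Then let $B$ and $C$ merge, and let both $A$ and $X'$ drive at constant speed to reach $z_X$ at time $\tau$. By (12), the energy of this motion is

$$E=\sigma\kappa_Yv_Y^\alpha+\kappa_A\varphi\big(\tau-\sigma,z_X-\ell_A(\sigma)\big)+(\kappa_B+\bar\kappa)\,\varphi(\tau-\sigma,z_X-z_0).$$

For $K\in\{A,B,X\}$ we have $z_X-\ell_K(\sigma)=(\tau_1-\sigma)v_K$. The first identity in (12) therefore yields

$$E=\sigma\kappa_Yv_Y^\alpha+\kappa_X\varphi\big(\tau-\sigma,z_X-\ell_X(\sigma)\big)+\bar\kappa\,\varphi\big(\tau-\sigma,z_X-\ell_C(\sigma)\big).$$

Both $\ell_X$ and $\ell_C$ pass through $(1,z_Y)$, and $\ell_Y$ joins that point to $(\tau,z_X)$. Applying (6) to each of the last two terms and using (12) and (13), we obtain

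$$E\le\sigma\kappa_Yv_Y^\alpha+(1-\sigma)\big(\kappa_Xv_X^\alpha+\bar\kappa v_C^\alpha\big)+(\tau-1)\kappa_Yv_Y^\alpha<\tau\kappa_Yv_Y^\alpha. \tag{14}$$

*Step 3: contradiction.* By (10) with merge point $(\sigma,z_0)$, the blocks $B$ and $C$ together spend at least $\kappa_{X'}\varphi(\tau,z_X-w_{X'})$. By (6), $A$ spends at least $\kappa_A\varphi(\tau,z_X-w_A)$. The blocks $A$ and $X'$ form a cut of $Y$, and $z_X\le S$. Thus (10) with $\tau'=\tau$ gives

$$E\ge\kappa_Y\varphi(\tau,z_X-w_Y)=\tau\kappa_Yv_Y^\alpha,$$

which contradicts (14). ∎

Next, we turn an optimal tree into trajectories.

**Definition 3.** Fix an optimal tree of $B$, a time $\tau>0$, and a position $z\in[z_B,S]$. The *tree motion* to $(\tau,z)$ is built from the root downward.

1. The line $\ell_B$ joins $(0,w_B)$ to $(\tau,z)$.
2. For an internal node $X$, the *merge time* $\tau_X$ solves $\ell_X(\tau_X)=z_X$. For a leaf, $\tau_X=0$.
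3. For each child $K$ of $X$, the line $\ell_K$ joins $(0,w_K)$ to $(\tau_X,z_X)$.

The vehicles of a node $X$ follow $\ell_X$ from $\tau_X$ until the merge time of its parent, or until $\tau$ if $X=B$. We write $v_X$ for the slope of $\ell_X$.

Let $E_B(\tau)$ denote the energy spent by the vehicles of $B$ on $[0,\tau]$, with no drafting saving credited to the first vehicle of $B$.

**Lemma 3.** A tree motion is well defined, satisfies (1) within $B$, and is non-splitting. The path of its first vehicle is convex, and the path of its last vehicle is concave. Its running cost is constant, and $E_B(\tau)=\kappa_B\varphi(\tau,z-w_B)$.

*Proof.* The case $|B|=1$ is immediate. Otherwise, Lemma 1 shows that all slopes, and the merge times of all internal nodes, are positive. If an internal node $X$ has parent $Y$, then Lemma 2 gives

$$\ell_X(\tau_X)=z_X\le z_Y=\ell_X(\tau_Y).$$

Hence $\tau_X\le\tau_Y$. Similarly, $\tau_B\le\tau$. Each vehicle therefore has a continuous path that starts at its initial position.

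Let $X$ have children $(L,R)$. Their three lines meet at $(\tau_X,z_X)$, and $w_R<w_X<w_L$. Thus

$$v_L<v_X<v_R. \tag{15}$$

It follows that, until a node joins its sibling, its first vehicle only speeds up and its last vehicle only slows down. The same holds for the root until $\tau$.

Now consider the link between $L$ and $R$. On $[0,\tau_X]$, its gap is a concave path minus a convex path, so it is concave. The gap is positive at $0$ and zero at $\tau_X$. It is therefore positive on $[0,\tau_X)$, and it stays zero afterward. Every link of $B$ arises in this way, so the motion is safe and non-splitting.

Finally, (11) gives $\kappa_Xv_X^\alpha=\kappa_Lv_L^\alpha+\kappa_Rv_R^\alpha$. The platoons present at any time are obtained from the root by repeatedly replacing a node with its children. Their running costs therefore sum to $\kappa_Bv_B^\alpha$, and integration gives the stated energy. ∎

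**Lemma 4.** Suppose that, in a non-splitting plan, all vehicles of $B$ are at position $z$ at time $\tau>0$. Then

$$E_B(\tau)\ge\kappa_B\varphi(\tau,z-w_B).$$

Equality holds only if they follow a tree motion to $(\tau,z)$.

*Proof.* For one vehicle, this is (5). We continue by induction on $|B|$. Choose a link of $B$ that closes last, at time $\tau'\in(0,\tau]$ and position $z'$. Let $(L,R)$ be the cut at this link. All vehicles of $B$ travel together after $\tau'$, so (5) gives

$$E_B(\tau)\ge E_L(\tau')+E_R(\tau')+\kappa_B\varphi(\tau-\tau',z-z').$$

The induction hypothesis and (10) prove the bound.

Suppose that equality holds. Then $L$ and $R$ follow tree motions to $(\tau',z')$, and the speed after $\tau'$ is constant. Since $z\ge x^0_{\min B}>w_B$, equality in the proof of (10) forces $m_{L,R}(z')=w_B$. Thus the cut is maximizing and $z'=z_B$. Equality in (6) places $(\tau',z')$ on the line from $(0,w_B)$ to $(\tau,z)$. This is the motion of Definition 3. ∎

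By Lemmas 3 and 4, the least cost for a block $B$ on its own to arrive together at time $T$ is

$$g_B(T)=\frac{\kappa_B(S-w_B)^\alpha}{T^{\alpha-1}}+\sum_{i\in B}\Phi_i(T).$$

This function is lower semicontinuous and strictly convex where it is finite. It tends to infinity at both ends of $(0,\infty)$, so it has a unique minimizer $T_B$. For hard deadlines, $T_B=\min_{i\in B}d_i$. We can now state our main result.

**Theorem 1 (Global Optimum).** Under Assumptions 1–4, the optimal value of Problem 1 is

$$J^*=\min\ \sum_{j=1}^k g_{B_j}(T_{B_j}), \tag{16}$$

where the minimum is over all partitions of $\mathcal N$ into blocks $B_1,\dots,B_k$, listed from the front, with $T_{B_1}\le\dots\le T_{B_k}$. A plan is optimal if and only if, for some minimizing partition, each $B_j$ follows a tree motion to $(T_{B_j},S)$. Such a plan can be found with $O(N^3)$ scalar convex optimizations and $O(N^3)$ further arithmetic operations.

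*Proof.* Take any non-splitting plan. By (1), arrival times are nondecreasing in $i$. Grouping vehicles by arrival time therefore gives blocks $B_1,\dots,B_k$ with times $t_1<\dots<t_k$. Vehicles in different blocks never meet before $S$, since they would then arrive together. Lemma 4 gives

$$J\ge\sum_j g_{B_j}(t_j). \tag{17}$$

Minimize the right side over all partitions and all times $t_1\le\dots\le t_k$. The properties of $g_B$ ensure that a minimizer exists. Choose one with the fewest blocks. If $t_j=t_{j+1}$, then (10) with $\tau'=\tau=t_j$ and $z'=z=S$ shows that uniting the two blocks does not increase the sum. Hence the times are strictly increasing. Each $t_j$ is then a local minimizer of the convex function $g_{B_j}$, so $t_j=T_{B_j}$. Thus the right side of (16) is a lower bound for $J$.

Conversely, take a partition allowed in (16), and let each block follow a tree motion. By Lemma 3, the gap between $B_j$ and $B_{j+1}$ is concave on $[0,T_{B_j}]$. It is positive at $0$ and nonnegative at $T_{B_j}$, so it is positive before $T_{B_j}$. After that time, $B_j$ is at $S$. The motions therefore form a non-splitting plan of cost $\sum_j g_{B_j}(T_{B_j})$, which proves (16).

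For an optimal plan, (17) is an equality and its right side is minimal. Since its times are strictly increasing, $t_j=T_{B_j}$ as above. The equality case of Lemma 4 completes the characterization.

The recursion (9) has $(N^3-N)/6$ cuts, each requiring one scalar concave maximization. Each of the $O(N^2)$ times $T_B$ requires one scalar convex minimization. Finally, (16) is a shortest-path problem in an acyclic graph. Its nodes are the blocks, with weights $g_B(T_B)$. An arc joins $B$ to $B'$ when $B'$ begins directly behind $B$ and $T_B\le T_{B'}$, so there are $O(N^3)$ arcs. ∎

Theorem 1 determines both when and how to platoon. A node with $z_X=S$ represents two groups that reach the exit together without drafting each other. The children $(L,R)$ of $X$ merge before the exit exactly when $m_{L,R}'(S)<0$, that is, when

$$\kappa_L(S-w_L)^{\alpha-1}+\kappa_R(S-w_R)^{\alpha-1}>\kappa_X\big(S-m_{L,R}(S)\big)^{\alpha-1}.$$

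As an example, take $\alpha=3$ and two vehicles with $c_0=c_1=1$ and $b_1=253/1225\approx0.21$. Let $x_0^0=0$, $x_1^0=-1300$ m, and $S>2600$ m. The merge position is $2600$ m and the virtual position is $-900$ m. If a common deadline requires the virtual vehicle to travel at $35$ m/s, the leader drives at $26$ m/s and the follower at $39$ m/s until they meet.

**Corollary 1.** Under Assumptions 1–4, the following hold.

(a) In every optimal plan, the summed running cost of each block $B_j$ is constant until it arrives.

(b) In every optimal plan in which a link closes before $S$, the running cost of some vehicle increases.

(c) The virtual position, optimal trees, and merge positions of each block do not depend on the arrival costs. They also do not depend on $S$ once $S$ is large enough.

*Proof.* Part (a) follows from Theorem 1 and Lemma 3.

For (b), take an internal node $X$ that is maximal subject to $z_X<S$. It travels as a separate platoon for a positive time. Its first vehicle has not drafted before then, and by (15) its speed $v_X$ exceeds its initial speed.

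For (c), the arrival costs do not appear in (9). By (7), $m_{L,R}(z)\to-\infty$ as $z\to\infty$, so (9) is also defined for $S=\infty$. Any $S$ beyond the finitely many maximizers of that recursion gives the same result. ∎

Deadlines thus affect only the partition and the pace of each block. Next, we give conditions under which Assumption 4 loses nothing. The argument adapts the no-loop principle of branched transport [11], [12].

**Theorem 2 (No Gain from Splitting).** Under Assumptions 1–3, suppose that $b_i=b$ and $\Phi_i=(c_i-b)\Phi$ for a common constant $b$ and function $\Phi$. Then every plan can be replaced by a non-splitting plan of no greater cost. Hence (16) is the minimum over all plans.

*Proof.* The cost of any plan can be written as

$$J=\sum_i(c_i-b)\left(\int_0^\infty\dot x_i^\alpha\,dt+\Phi(T_i)\right)+b\int_0^\infty\sum_{i:\,\chi_i(t)=0}\dot x_i^\alpha\,dt. \tag{18}$$

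The last sum has one term for each occupied position. At almost every time, vehicles at the same position have the same speed.

We mark links one at a time, so that a marked link stays closed after it first closes. Choose an unmarked link $i$ whose first closing time $t$ is earliest. Let $L\ni i-1$ and $R\ni i$ be the maximal blocks joined by marked links. By induction, all marked links have closed by time $t$, so each of $L$ and $R$ follows a single path after $t$. If $x_i(t)=S$, we simply mark the link.

Otherwise, select whichever of the two paths has the smaller value of $\int_t^\infty\dot x^\alpha+\Phi(T)$, where $T$ is its arrival time. Send both blocks along that path after $t$, and mark link $i$. Both paths lie between the neighbors of $L\cup R$, so (1) is preserved. The first sum in (18) does not increase, by our choice of path. The second does not increase, because no new position becomes occupied.

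Previously marked links stay closed. The plan is unchanged up to $t$, so no unmarked link closes before $t$. After $N-1$ steps, the plan is non-splitting. ∎

Theorem 2 covers identical vehicles with any common arrival cost. It also covers arbitrary $c_i$ with $b_i=b$ and a common hard deadline $d$. In the latter case, every block has $T_B=d$, and by (10) the partition with one block minimizes (16). The least energy over all plans is then

$$E^*=\frac{\kappa_{\mathcal N}\,(S-w_{\mathcal N})^\alpha}{d^{\alpha-1}}. \tag{19}$$

The proof of Theorem 2 also applies when some links are closed initially. Formula (19) then holds with each existing platoon treated as one vehicle. For a plan in progress, let $w(t)$ be the virtual position of $\mathcal N$ computed in this way from the state at time $t$.

**Theorem 3 (Constraint-Driven Form).** Under Assumptions 1–3, suppose that $b_i=b$ and that all vehicles have the hard deadline $d$. Consider any plan in which all vehicles arrive exactly at $d$. For $0\le t<t'<d$,

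$$\int_t^{t'}P(u)\,du\ \ge\ \kappa_{\mathcal N}\,\varphi\big(t'-t,\ w(t')-w(t)\big). \tag{20}$$

The plan is optimal if and only if (20) is always an equality and

$$\big(S-w(t)\big)-(d-t)\,\dot w(t)=0\qquad\text{on }[0,d). \tag{21}$$

*Proof.* Write the left side of (20) as $\kappa_{\mathcal N}\varphi(t'-t,\rho)$ with $\rho\ge0$. If $\rho=0$, no vehicle moves and (20) is trivial. Otherwise, choose $s>0$ with $(S-w(t'))/s=\rho/(t'-t)$.

Follow the given plan on $[t,t']$, and then an optimal plan of duration $s$. By (19), the total energy is $\kappa_{\mathcal N}\varphi(t'-t+s,\ \rho+S-w(t'))$. Applying (19) at time $t$ shows that this is at least $\kappa_{\mathcal N}\varphi(t'-t+s,\ S-w(t))$. Hence $\rho\ge w(t')-w(t)$, which is (20).

Equation (21) says that $w$ moves at constant speed and reaches $S$ at time $d$. Together with equality in (20), it gives total energy $E^*$.

Conversely, suppose that the plan is optimal. Apply (20) on $[0,t]$ and $[t,t']$, and apply (19) on $[t',d]$. By (6), the three lower bounds sum to at least $E^*$. All these inequalities are therefore equalities, and equality in (6) gives (21). ∎

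Equation (21) is the active deadline constraint of [2], imposed on the virtual vehicle instead of on each real one. On every time interval, an optimal fleet spends the least energy that keeps its virtual vehicle on schedule.

## IV. Results for Second-Order Vehicles

We now return to the dynamics and safety constraint of [2]. Each vehicle obeys

$$\dot x_i=v_i,\quad \dot v_i=a_i,\quad 0<v_{\min}\le v_i\le v_{\max},\quad a_{\min}\le a_i\le a_{\max}, \tag{22}$$

where $a_{\min}<0<a_{\max}$. In terms of the gap $\gamma_i=x_{i-1}-x_i$, the stopping-distance constraint of [2] is

$$\gamma_i\ge\frac{\big[(v_i-v_{\min})^2-(v_{i-1}-v_{\min})^2\big]_+}{2|a_{\min}|}. \tag{23}$$

Let $\psi:[0,\infty)\to[0,1]$ be any continuous wake profile with $\psi(0)=1$ and $\psi(\gamma)\to0$ as $\gamma\to\infty$. The running cost is $c_0v_0^\alpha$ for vehicle $0$ and $(c_i-b\psi(\gamma_i))v_i^\alpha$ for $i\ge1$.

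For a scale $\lambda>0$, vehicle $i$ starts at $\lambda x_i^0$ with a fixed speed $v_i^0\in[v_{\min},v_{\max}]$. A trajectory on $[0,\lambda d]$ is *admissible* if it satisfies (22), (23), and $x_i(\lambda d)\ge\lambda S$ for every $i$. Splitting is allowed. Each vehicle's cost is counted while $x_i<\lambda S$, and $E_\lambda$ denotes the infimum of the total cost over admissible trajectories.

Let $x^*$ be a tree motion of $\mathcal N$ to $(d,S)$, and fix $t_1\in(0,d)$ before its first merge. Define

$$h=\frac{v_{\max}-v_{\min}}{\min\{a_{\max},|a_{\min}|\}},\qquad r_i(t)=\lambda x_i^*(t/\lambda)+hv_i^0\Big(1-\frac{t}{\lambda t_1}\Big)_++\frac{hv_{\max}\,t}{\lambda d}.$$

Each vehicle tracks its reference $r_i$ with the control

$$a_i=\frac{\dot r_i-v_i}{h}. \tag{24}$$

**Theorem 4.** Suppose that (3) holds with $b_i=b$, and that all speeds of $x^*$ on $[0,d]$ lie in $(v_{\min},v_{\max})$. With all other data fixed, $E_\lambda/\lambda\to E^*$ as $\lambda\to\infty$. The control (24) is admissible for all large $\lambda$, and its cost is $(1+o(1))E_\lambda$.

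*Proof.* First, we check admissibility. For large $\lambda$, we have $\dot r_i\in[v_{\min},v_{\max}]$. We also have $r_i\le r_{i-1}$. Indeed, before time $\lambda t_1$ the planned gaps are of order $\lambda$ and the corrections are bounded, and afterward all vehicles have the same correction.

Under (24), $v_i(t)$ is a weighted average of $v_i^0$ and past values of $\dot r_i$. It therefore respects the speed limits, and $|a_i|\le(v_{\max}-v_{\min})/h$. This gives (22).

Integrating (24) gives $x_i+hv_i=r_i$. Hence $x_i(\lambda d)\ge\lambda S$, and

$$\gamma_i+h\dot\gamma_i=r_{i-1}-r_i\ge0. \tag{25}$$

Since $\gamma_i(0)>0$, (25) implies both $\gamma_i\ge0$ and $\gamma_i\ge h(v_i-v_{i-1})$. The right side of (23) is at most $(v_i-v_{i-1})_+(v_{\max}-v_{\min})/|a_{\min}|$, so (23) holds.

Next, we bound the cost of (24). Fix $s\in(0,d)$ that is not a merge time. On an interval of length proportional to $\lambda$ that ends at $\lambda s$, we have $\dot r_i=\dot x_i^*(s)+O(1/\lambda)$. Thus $v_i(\lambda s)\to\dot x_i^*(s)$. If link $i$ of $x^*$ closes before $s$, the right side of (25) vanishes on such an interval. The gap then decays exponentially, so $\psi(\gamma_i(\lambda s))\to1$. For the other links we use $\psi\ge0$. By bounded convergence, the cost of (24) is at most $\lambda(E^*+o(1))$.

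Finally, take any admissible trajectories with scales $\lambda_n\to\infty$, and set

$$y_i^n(s)=\min\{x_i(\lambda_ns)/\lambda_n,\ S\},\qquad s\in[0,d].$$

These paths are ordered, nondecreasing, and $v_{\max}$-Lipschitz, and they end at $S$. Along a subsequence, they converge uniformly to a plan $y$ that meets the deadline, and their derivatives converge weakly in $L^\alpha$. Let $\chi_i$ be the link indicators of $y$.

If $i\ge1$ and $\chi_i(s)=0$, then $\gamma_i(\lambda_ns)\ge\lambda_n\big(y_{i-1}^n(s)-y_i^n(s)\big)\to\infty$. Hence $\big(\psi(\gamma_i(\lambda_ns))-\chi_i(s)\big)_+\to0$ for every $s$. Since speeds are bounded, the cost divided by $\lambda_n$ is at least

$$\sum_i\int_0^d(c_i-b\chi_i)\,(\dot y_i^n)^\alpha\,ds-o(1).$$

This convex integral has fixed positive weights, so it is weakly lower semicontinuous. Its lower limit is at least the energy of $y$, which is at least $E^*$ by Theorem 2. Therefore $\liminf E_\lambda/\lambda\ge E^*$, and the proof is complete. ∎

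## V. Conclusion

In this article, we found the global optimum of platoon formation for a fixed fleet in one lane, with power-law drag, unrestricted speeds, and non-splitting platoons. Each block reduces to one virtual vehicle, and the best merging order is always feasible, so $O(N^3)$ scalar problems suffice. With a common deadline and drafting saving, the solution is optimal among all plans and has a constraint-driven form. In that case, it is also asymptotically optimal for second-order vehicles when its speeds lie strictly within the limits.

Our results do not cover active speed limits, splitting under unequal deadlines or savings, or vehicles that enter and leave en route. These are natural directions for future work, as is estimating the virtual position from local measurements.

## References

[1] M. Egerstedt, J. N. Pauli, G. Notomista, and S. Hutchinson, "Robot ecology: Constraint-based control design for long duration autonomy," *Annual Reviews in Control*, vol. 46, 2018.

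[2] L. E. Beaver and A. A. Malikopoulos, "Constraint-driven optimal control of multi-agent systems: A highway platooning case study," arXiv:2109.05988, 2021.

[3] K.-Y. Liang, J. Mårtensson, and K. H. Johansson, "Heavy-duty vehicle platoon formation for fuel efficiency," *IEEE Trans. Intell. Transp. Syst.*, vol. 17, no. 4, 2016.

[4] J. P. J. Koller, A. Grossmann Colín, B. Besselink, and K. H. Johansson, "Fuel-efficient control of merging maneuvers for heavy-duty vehicle platooning," in *Proc. IEEE Int. Conf. Intell. Transp. Syst.*, 2015.

[5] S. van de Hoef, K. H. Johansson, and D. V. Dimarogonas, "Fuel-efficient en route formation of truck platoons," *IEEE Trans. Intell. Transp. Syst.*, vol. 19, no. 1, 2018.

[6] E. Larsson, G. Sennton, and J. Larson, "The vehicle platooning problem: Computational complexity and heuristics," *Transportation Research Part C*, vol. 60, 2015.

[7] N. Boysen, D. Briskorn, and S. Schwerdfeger, "The identical-path truck platooning problem," *Transportation Research Part B*, vol. 109, 2018.

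[8] Z.-L. Chen and N. G. Hall, "Vehicle platooning," arXiv:2608.09864, 2026.

[9] Z. A. Melzak, "On the problem of Steiner," *Canadian Mathematical Bulletin*, vol. 4, 1961.

[10] E. N. Gilbert, "Minimum cost communication networks," *Bell System Technical Journal*, vol. 46, 1967.

[11] M. Goldman, "Self-similar minimizers of a branched transport functional," arXiv:1704.05342, 2017.

[12] M. Bernot, V. Caselles, and J.-M. Morel, *Optimal Transportation Networks: Models and Theory*. Springer, 2009.
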